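# Four Hidden Neurons are Algebraically Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hidden neurons a two-layer ReLU network must have before rational data can force its weights to be irrational. The answer is four. Whatever three neurons can fit, they can fit with rational weights, while four neurons can be forced to use any prescribed real algebraic number. More generally, if the labels have rank $r\ge1$ and the width is $r+s$ with $s\ge 1$, then the worst-case algebraic degree of the weights in input dimension $d$ is $\Theta(d^{(r-1)(s-1)})$. The same quantities govern the complexity of training: it is in NP for $s\le 1$, however many outputs there are, and $\exists\mathbb R$-complete for every fixed $s\ge2$. This sharpens both main theorems of Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [NeurIPS 2023] with respect to the width. Finally, training with integer weights is undecidable for one fixed architecture with five hidden neurons.

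## 1 Introduction

A trained neural network is stored as a list of rational numbers, and so is its training data. Yet rational weights do not always suffice. Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [6] proved that fitting data with a fully connected two-layer ReLU network is $\exists\mathbb R$-complete. They also proved *algebraic universality*: every real algebraic number is needed to solve some instance. Two outputs are enough for both results. With one output, training becomes linear once it is known which neurons are active on which data points [4].

The construction in [6] spends several neurons on every variable and every constraint of a polynomial system. Its width therefore grows with the algebraic number to be forced. It does not tell us what can be forced on a network of a *given* width, or whether a single output is the only reason for training to be linear.

We answer both questions. If the labels span a space of dimension $r$, then at least $r$ hidden neurons are needed, and we call the remaining $s$ neurons *spare*. We show that training has exactly
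$$(r-1)(s-1)$$
nonlinear degrees of freedom. Once that many real numbers are guessed, what remains is essentially linear. Conversely, the data can impose an arbitrary semialgebraic condition on that many numbers. Thus spare neurons play the same role as outputs: one of them is harmless, and two make training $\exists\mathbb R$-complete. The smallest nonlinear case, $r=s=2$, is already algebraically universal.

With so few neurons we cannot give each constraint its own breaklines, as is done in [6]. Instead, we store a whole linear system in the weights of one neuron and reuse one output weight for arbitrarily many multiplications.

**Outline.** Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 discuss their scope and earlier work, and Section 6 explains the main ideas. The upper bounds are proved in Section 7. Sections 8, 9 and 10 prove $\exists\mathbb R$-hardness, universality and undecidability.

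## 2 Preliminaries

**Neural Networks.** Write $[n]=\{1,\dots,n\}$ and $\operatorname{ReLU}(z)=\max\{0,z\}$. A *network of width $m$* with $d$ inputs and $k$ outputs computes
$$f(x)=\sum_{i=1}^m c_i\operatorname{ReLU}(z_i(x)),\qquad z_i(x)=a_i\cdot x+b_i,$$
where $a_i\in\mathbb R^d$, $b_i\in\mathbb R$ and $c_i\in\mathbb R^k$. This is the architecture of [6]. Neuron $i$ is *active* at $x$ if $z_i(x)>0$. *Rescaling* it means multiplying $a_i,b_i$ by some $\kappa>0$ and dividing $c_i$ by $\kappa$, which does not change $f$. The network is *over* a ring if all its weights and biases lie in that ring.

**Training.** An *instance* $(D,m)$ consists of a finite set $D\subset\mathbb Q^d\times\mathbb Q^k$ of data points $(x;y)$ and a width $m$. It is *feasible* if some network of width $m$ *fits* $D$, that is, $f(x)=y$ for all $(x;y)\in D$. The *rank* $r$ of the instance is the dimension of the linear span of the labels $y$. We assume $m\ge r$, since otherwise the instance is infeasible. The instance has $s=m-r$ *spare neurons*, and we put
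$$\mu=\mu(r,s)=\max\{r-1,0\}\cdot\max\{s-1,0\}.$$

**Fields of Weights.** All fields are subfields of $\mathbb R$, and all semialgebraic sets are defined by polynomials with rational coefficients. For an instance and for a set $S\subseteq\mathbb R^\mu$, let
$$\mathcal F(D,m)=\{\mathbb F:\text{a network of width $m$ over $\mathbb F$ fits }D\},\qquad \mathcal F(S)=\{\mathbb F: S\cap\mathbb F^\mu\neq\emptyset\}.$$
The *degree* of a feasible instance is the minimum of $[\mathbb F:\mathbb Q]$ over $\mathbb F\in\mathcal F(D,m)$.

**Existential Theory of the Reals.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. Deciding feasibility of an instance is in $\exists\mathbb R$ [2, 6]. The problem ETR-INV asks whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[\frac12,2]$. It is $\exists\mathbb R$-complete [1].

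## 3 Results

Our main theorem determines which conditions rational data can impose on the field of weights.

**Theorem 1.** *Let $r,s\geq0$ and $\mu=\mu(r,s)$.*

*(a) For every instance of rank $r$ with $s$ spare neurons there is a semialgebraic set $S\subseteq\mathbb R^\mu$ with $\mathcal F(D,m)=\mathcal F(S)$.*

*(b) Let $r,s\ge2$. For every semialgebraic set $S\subseteq\mathbb R^\mu$ there is an instance with $r$ outputs, rank $r$ and $s$ spare neurons such that $\mathcal F(D,m)=\mathcal F(S)$.*

*Both translations are computable.*

Width at most three implies $\mu=0$, while $\mu(2,2)=1$. Taking $S=\{\alpha\}$ gives the threshold for universality.

**Corollary 2.** *Every feasible instance of width at most three has a solution over $\mathbb Q$. For every real algebraic number $\alpha$, there is an instance of width four with two outputs that has a solution over $\mathbb F$ if and only if $\alpha\in\mathbb F$.*

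The number $\mu$ is also the exact growth exponent of the degree.

**Theorem 3.** *Fix $r$ and $s$. The largest degree of a feasible instance with rank $r$, $s$ spare neurons and at most $d$ inputs is $\Theta(d^{\mu(r,s)})$.*

For fixed width $m\ge3$, the worst-case degree is therefore $\Theta(d^{m-3})$ with two outputs, and $\Theta(d^{\lfloor (m-2)^2/4\rfloor})$ with arbitrarily many outputs. These bounds do not depend on the number of data points.

**Theorem 4.** *Deciding feasibility is in NP for instances with at most one spare neuron. For every fixed $s\ge2$, it is $\exists\mathbb R$-complete for instances with exactly $s$ spare neurons.*

Over the integers, a constant number of neurons rules out any algorithm.

**Theorem 5.** *There is a fixed $d$ for which it is undecidable whether a given data set can be fit by a network over $\mathbb Z$ with $d$ inputs, five hidden neurons and two outputs. This holds even if the data set is fixed except for one label.*

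## 4 Discussion

**Outputs and Spare Neurons.** By [4, 6], training passes from NP to $\exists\mathbb R$-completeness between one and two outputs. Theorem 4 finds a second threshold at the other end of the range. At fixed width, raising the rank of the labels first increases the worst-case degree and then decreases it, with a maximum at $r=\lfloor m/2\rfloor$.

**Number of Input Neurons.** The results of [6] hold with two inputs, whereas our constructions use many. For universality this is unavoidable: by Theorem 3, four neurons need $\Omega(n)$ inputs to force a number of degree $n$.

**Rational Weights.** By Theorem 1, deciding whether an instance of width $m\ge4$ has a rational solution is computably equivalent to deciding whether a semialgebraic subset of $\mathbb R^{\lfloor (m-2)^2/4\rfloor}$ has a rational point. For $m=4$ this is decidable. For $m=5$ it includes deciding whether a plane curve has a rational point, for which we know of no algorithm. A negative answer to Hilbert's tenth problem over $\mathbb Q$ has been announced [20], with the number of variables as part of the input. We do not use it.

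**Target Error.** We study exact fitting. The lower bounds therefore apply to empirical risk minimization with any loss that vanishes precisely on exact fits. The upper bounds make no claim about instances whose optimal loss is positive.

**Output Biases.** All results remain true if the outputs have biases and $r$ denotes the dimension of the affine hull of the labels. In Section 7 one works modulo the all-ones vector. In the constructions, the first line probe of Lemma 10 forces the output bias to vanish.

**Integer Weights.** With one output, integer training is decidable at every width. Indeed, one may assume $c_i=\pm1$, guess the active neurons and solve an integer linear program. So two outputs are optimal in Theorem 5. We do not know whether five neurons are.

## 5 Related Work

**Complexity of Training.** Abrahamsen, Kleist and Miltzow [2] proved $\exists\mathbb R$-completeness for specially designed architectures. The closest work to ours is [6], from which we take the idea of letting the data use up all available neurons. With one output, exact fitting is NP-hard for two neurons in unbounded dimension [14] and for unbounded width in the plane [11]. Myrisiotis [18] gives polynomial-time algorithms for fixed architectures with one ReLU output and real weights. Doron-Arad [10] studies weights from explicitly given finite sets, where training is always decidable. To our knowledge, no earlier work determines the algebraic degree at fixed width or classifies training by the number of spare neurons.

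**Algebraic Degree.** The degree of optimal solutions has been determined for other problems, notably semidefinite programming [19]. Nonnegative matrix factorization can also require irrational numbers [9, 21]. Alexandr and Montúfar [3] derive rank constraints on the linear pieces of ReLU networks and on their differences. Our anchor gadget rests on a constraint of this kind.

**Configurations of Subspaces.** The number $(r-1)(s-1)$ is the dimension of the space of $r+s$ generic points in $\mathbb P^{r-1}$ up to projective equivalence [12]. Its symmetry in $r$ and $s$ reflects Gale duality. The step from three neurons to four parallels the four subspace problem of Gelfand and Ponomarev [13]: triples of subspaces have no continuous invariants, while quadruples encode eigenvalues. These analogies guided us, but the proofs do not depend on them.

## 6 Proof Ideas

**Counting Parameters.** Regard each neuron as the vector of its values on the data. These vectors must span the $r$-dimensional space given by the labels. Modulo that space they span at most $s$ dimensions, so their dependencies are described by an $r\times s$ matrix. Rescaling the neurons removes $r+s-1$ of its entries, which leaves $(r-1)(s-1)$.

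**Multiplication.** A neuron with output weights $(1,t)$ contributes a vector of the form $(v,tv)$ at every input. If the neuron has many input coordinates to itself, then it performs many independent multiplications by the same unknown $t$. Chaining them evaluates any polynomial in $t$. We do the chaining with one *reader* neuron per output, whose weights record the values in that output and are subject to linear constraints.

**Separating the Neurons.** The main difficulty is to force each neuron to keep to its own coordinates. A visible breakline would identify the neuron, but the rational labels around it would reveal $t$ and make it rational. We therefore let $r$ neurons switch on together, so that the Jacobian jumps by the identity matrix. Such a jump needs $r$ neurons, but it is compatible with an open set of output weights, because $I=C\cdot C^{-1}$ for every invertible $C$.

## 7 Upper Bounds and NP-Membership

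Fix an instance with data $(x_1;y_1),\dots,(x_n;y_n)$. If $r=0$, the zero network fits, so assume $r\geq1$. Each output coordinate of the labels gives a vector in $\mathbb Q^n$. Let $L\subseteq\mathbb R^n$ be the span of these vectors, and let $\lambda_1,\dots,\lambda_r$ be a rational basis of $L$.

Neuron $i$ gives the vector $u_i=(\operatorname{ReLU}(z_i(x_j)))_{j\in[n]}$. A first layer over $\mathbb F$ extends to a fitting network over $\mathbb F$ if and only if $L\subseteq\operatorname{span}(u_1,\dots,u_m)$, because the output weights solve a linear system over $\mathbb F$.

A *type* consists of

- an integer $s'$ with $0\le s'\le s$,
- signs $\sigma_{ij}\in\{-,0,+\}$ for $i\in[r+s']$ and $j\in[n]$, and
- an $r\times s'$ matrix $T(t)$ whose entries are $0$, $\pm1$ or variables among $t_1,\dots,t_\mu$.

Given a type and $t\in\mathbb R^\mu$, we consider an unknown vector $v$ consisting of $(a_i,b_i)_{i\in[r+s']}$ and an $r\times r$ matrix $Q$. It has at most $N=m(d+1)+r^2$ coordinates. We impose
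$$\operatorname{sgn}z_i(x_j)=\sigma_{ij}\quad\text{for all }i,j,\tag{1}$$
$$u_i=\sum_{j=1}^{s'}T_{ij}(t)\,u_{r+j}+\sum_{l=1}^rQ_{il}\lambda_l\quad\text{for }i\in[r],\tag{2}$$
$$\det Q\ne0.\tag{3}$$
In (2), the $j$-th coordinate of $u_i$ means $z_i(x_j)$ if $\sigma_{ij}=+$ and $0$ otherwise. Thus (2) is linear in $v$. Let $S$ be the set of all $t$ for which (1)–(3) are solvable for at least one of the finitely many types.

**Lemma 6.** $\mathcal F(D,m)=\mathcal F(S)$.

*Proof.* Let $t\in S\cap\mathbb F^\mu$ and choose a suitable type. The equations in (1) and (2) define a linear subspace over $\mathbb F$, in which the points over $\mathbb F$ are dense. All other conditions are open, so there is a solution over $\mathbb F$. By (2) and (3), the vectors $u_i$ span a space containing $L$. Hence $\mathbb F\in\mathcal F(D,m)$.

Conversely, take a fitting network over $\mathbb F$ and keep a maximal linearly independent family of the $u_i$. Its span $U$ contains $L$ and has dimension $r+s'$ with $0\le s'\le s$. Number the family so that $u_{r+1},\dots,u_{r+s'}$ form a basis of $U/L$. Then (2) holds for unique matrices $T$ and $Q$ over $\mathbb F$, and linear independence of the $u_i$ gives (3).

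It remains to normalize $T$, which we do as in the theory of matroid representations [8]. Rescaling the neurons by positive $\kappa_i\in\mathbb F$ replaces $T_{ij}$ by $\kappa_iT_{ij}/\kappa_{r+j}$. Regard the nonzero entries of $T$ as the edges of a subgraph of $K_{r,s'}$, and choose a spanning forest. Working outwards from a root in each tree, we can make all forest entries equal to $\pm1$. The number of other nonzero entries is the dimension of the cycle space of the subgraph. This is at most the corresponding dimension for $K_{r,s'}$, which is $\mu(r,s')\le\mu$. These entries, padded with zeros, give a point of $S\cap\mathbb F^\mu$. ∎

**Lemma 7.** *Membership of $t$ in $S$ depends only on the signs of finitely many rational polynomials in $t$ of degree at most $rN$.*

*Proof.* Fix a type. Conditions (1) and (2) prescribe the sign vector of $A(t)v$, where $A(t)$ has at most $N$ columns and entries of degree at most one. The sign vectors occurring in the image of a real matrix are determined by the signs of its minors; this is the correspondence between chirotopes and covectors [7, Chapter 3]. So solvability of (1) and (2) depends only on the signs of polynomials of degree at most $N$.

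Let $E(t)$ consist of the rows of $A(t)$ whose prescribed sign is zero. If (1) and (2) are solvable, their solutions form a nonempty open subset of $\ker E(t)$. Then (3) can be met if and only if $\det Q$ does not vanish identically on $\ker E(t)$.

For each square submatrix $B$ of $E(t)$, including the empty one, Cramer's rule gives a matrix $K_B(t)$ whose entries are zero or signed minors of $E(t)$. Its columns span $\ker E(t)$ whenever $B$ is a nonsingular submatrix of maximum size, and the signs of the minors determine when this is the case. Substituting $v=K_B(t)w$ into $\det Q$ gives a polynomial in $w$. Its coefficients are polynomials in $t$ of degree at most $rN$, and their vanishing decides the remaining question. ∎

Lemmas 6 and 7 prove Theorem 1(a). A description of $S$ can be computed by quantifier elimination.

The next lemma is a standard consequence of the critical point method [5]. We include a proof because the exponent matters.

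**Lemma 8.** *A nonempty semialgebraic set $S\subseteq\mathbb R^\mu$, defined without quantifiers by polynomials of degree at most $\delta$, contains a point $p$ with $[\mathbb Q(p):\mathbb Q]\le(2\delta+2)^\mu$.*

*Proof.* We use induction on $\mu$, the case $\mu=0$ being trivial. Passing to one sign condition, assume that $S$ is given by strict inequalities and an equation $g=0$, where $g$ is a sum of squares of degree at most $2\delta$. If $S$ is infinite, then one of its coordinate projections contains an interval. We fix that coordinate to a rational value in the interval and apply induction.

Otherwise any $p\in S$ is a strict local minimum of $g$. Hence
$$g_\varepsilon=g+\varepsilon\sum_i t_i^{2\delta+2}$$
has critical points converging to $p$ as $\varepsilon\downarrow0$. Consider the complex variety in $(t,\varepsilon)$ defined by $\nabla_t g_\varepsilon=0$. Let $\Gamma$ be the union of its components that are not contained in $\{\varepsilon=0\}$.

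For fixed $\varepsilon\ne0$, the leading forms of the equations are nonzero multiples of $t_i^{2\delta+1}$, so there are finitely many solutions. Thus $\dim\Gamma\le1$. By Bézout's inequality [15], $\Gamma\cap\{\varepsilon=0\}$ has at most $(2\delta+2)^\mu$ points. This set contains $(p,0)$ and is invariant under all automorphisms of $\mathbb C$. So $p$ is algebraic and has at most that many conjugates. ∎

By Lemmas 6–8, every feasible instance has degree at most $(2rN+2)^\mu$. This is the upper bound in Theorem 3.

*Proof of NP-membership in Theorem 4.* If $s\le1$, then $\mu=0$ and the types contain no variables. For a feasible instance, choose a type for which (1)–(3) are solvable. The rational linear system (1), (2) has a solution $v_0$ of polynomial bit length. Choose a basis matrix $K$ of $\ker E$ and a rational $\eta>0$, both of polynomial bit length, such that $v_0+\eta Kw$ satisfies (1) and (2) for all $w$ with entries in $\{0,\dots,r\}$.

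As a function of $w$, $\det Q$ is a nonzero polynomial of degree at most $r$. It is therefore nonzero at one of these grid points. Solving for the output weights gives a fitting rational network of polynomial bit length, which serves as the certificate. ∎

## 8 $\exists\mathbb R$-Hardness

### 8.1 Preparing the Reduction

A *parametric system* has parameters $\theta_1,\dots,\theta_\mu$ and finitely many nonnegative unknowns. Its constraints are rational affine equations and weak inequalities in the unknowns, and *products* $v'=\theta_l\,v$, where $v$ and $v'$ are unknowns. Its *size* is the number of unknowns plus the number of products.

We always include an unknown $v_0$ with the constraint $v_0=1$. For nonnegative parameters, a chain of products expresses any unknown times any monomial in the parameters.

**Proposition 9.** *Let $r,s\ge2$, and let a parametric system of size $n$ with $\mu=(r-1)(s-1)$ parameters be given. In time polynomial in $r$, $s$ and the length of the system, one can construct a data set $D$ of rank $r$ with $r$ outputs and $O_{r,s}(n)$ inputs such that, for every field $\mathbb F$, the following are equivalent:*

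1. *A network of width $r+s$ over $\mathbb F$ fits $D$.*
2. *The system has a solution over $\mathbb F$ with $\theta\in[0,2]^\mu$.*

Throughout, we identify an input coordinate with its unit vector. Coordinates that are not mentioned in a data point are zero.

### 8.2 The Anchor Gadget

Suppose we are given some *working coordinates*. The anchor gadget divides the $m$ neurons into groups and prescribes which groups may use which working coordinates.

It is specified by *blocks* $(E_l,\omega_l)$ for $l\in[q]$. Here $E_l$ is a rational $k\times m_l$ matrix of rank $m_l\geq1$, the vector $\omega_l$ lies in $\mathbb Q^{m_l}$, and $m_1+\dots+m_q=m$. A *single block of direction $c$* has $m_l=1$, $E_l=c$ and $\omega_l=2$. In addition, some working coordinates are declared *hidden* from some blocks.

The gadget has $m$ input coordinates of its own, written $\xi=(\xi_1,\dots,\xi_q)$ with $\xi_l\in\mathbb R^{m_l}$. For $J\subseteq[q]$ let $G_J(\xi)=\sum_{l\in J}E_l\xi_l$. Put
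$$\ell=(m+1)\bigl(2m^2(m+1)+1\bigr),\qquad \gamma(\sigma)=\bigl(\sigma/\ell,(\sigma/\ell)^2,\dots,(\sigma/\ell)^m\bigr).$$
For $p\in\mathbb Q^m$ and a vector $w$ in the working coordinates, the *probe* $(p,w,J)$ consists of the data points
$$\bigl((p+\gamma(\sigma),w);\ G_J(p+\gamma(\sigma))\bigr),\qquad\sigma\in[\ell].$$
The gadget contains two kinds of probes.

- **Line probes.** For $j=0,\dots,q$ it contains $(p_j,0,[j])$. The $l$-th block of $p_j$ is $(2(j-l)+1)\,\omega_l$.
- **Hiding probes.** For every coordinate $g$ hidden from block $l$ it contains $(p'_l,-g,\{l\})$. The vector $p'_l$ equals $\omega_l$ in block $l$ and $-\omega_{l'}$ in every other block $l'$.

For a partition $K_1,\dots,K_q$ of the neurons, let $C_l$ be the matrix whose columns are the output weights of $K_l$. Let $A_l$ be the matrix whose rows are the weights of $K_l$ on $\xi_l$.

**Lemma 10.** *If a network of width $m$ fits the anchor gadget, then all its biases vanish, and there is a partition with $|K_l|=m_l$ such that*

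- *$C_lA_l=E_l$ for every block, and $A_l>0$ for every single block;*
- *the neurons in $K_l$ have weight zero on every coordinate hidden from block $l$.*

*Proof.* Along a probe, $z_i$ is a polynomial in $\sigma$ of degree at most $m$. So neuron $i$ changes between active and inactive at most $2m$ times as $\sigma$ runs through $[\ell]$. Given at most $m+1$ probes, there are at most $2m^2(m+1)$ changes in total. Hence there are $m+1$ consecutive values of $\sigma$ on which each of these probes has a constant set $I$ of active neurons. The corresponding points $\gamma(\sigma)$ affinely span $\mathbb R^m$. Each of these probes $(p,w,J)$ therefore satisfies
$$\sum_{i\in I}c_i\,z_i(\xi,w)=G_J(\xi)\qquad\text{for all }\xi\in\mathbb R^m.\tag{4}$$

Apply this to the $q+1\le m+1$ line probes, obtaining sets $I_0,\dots,I_q$. For fixed $\sigma$, the point $p_j+\gamma(\sigma)$ is an affine function of $j$. So each neuron changes its status at most once along $I_0,\dots,I_q$, and the symmetric differences $K_l=I_{l-1}\triangle I_l$ are pairwise disjoint.

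Let $\alpha_i$ be the linear form given by the weights of neuron $i$ on $\xi$. Subtracting consecutive identities (4) and taking linear parts gives
$$\sum_{i\in K_l}\pm\, c_i\,\alpha_i(\xi)=E_l\xi_l.\tag{5}$$
The right side has rank $m_l$, so $|K_l|\ge m_l$. There are only $m$ neurons, so equality holds and the $K_l$ form a partition. It follows from (5) that the $c_i$ with $i\in K_l$ are linearly independent, and that the $\alpha_i$ with $i\in K_l$ form a basis of the linear forms in $\xi_l$. Thus $\alpha_1,\dots,\alpha_m$ are linearly independent, and so are the $m$ linear maps $c_i\alpha_i$.

Identity (4) for $j=0$ now gives $I_0=\emptyset$. Hence all signs in (5) are positive, and $C_lA_l=E_l$. The constant terms in (4) give $\sum_{i\in K_l}c_ib_i=0$, so all biases vanish. The neuron of a single block $l$ is active at a point with $\xi_l>0$, so $A_l>0$.

Finally, apply (4) to one hiding probe $(p'_l,-g,\{l\})$ at a time. Its linear part gives $I=K_l$, by independence of the maps $c_i\alpha_i$. Its constant part then gives $\sum_{i\in K_l}c_i\,(a_i\cdot g)=0$. Hence $a_i\cdot g=0$ for all $i\in K_l$. ∎

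**Lemma 11.** *A network without biases fits the anchor gadget if there is a partition with $|K_l|=m_l$ such that, for every $l$,*

- *$C_lA_l=E_l$, and $K_l$ has weight zero on $\xi_{l'}$ for all $l'\ne l$;*
- *all entries of $A_l(\omega_l+\zeta)$ are positive for every $\zeta\in[-1,1]^{m_l}$;*
- *the weights of $K_l$ on working coordinates are nonnegative, and vanish on those hidden from block $l$.*

*Proof.* At a point of a probe $(p,w,J)$ we have $\xi_l=\kappa\omega_l+\zeta$ with $\zeta\in[-1,1]^{m_l}$. Here $\kappa\ge1$ if $l\in J$, and $\kappa\le-1$ otherwise. So $A_l\xi_l$ is positive in the first case and negative in the second. The vector $w$ contributes zero in the first case and a nonpositive amount in the second. The output is therefore $\sum_{l\in J}C_lA_l\xi_l=G_J(\xi)$. ∎

### 8.3 Global Construction

We now prove Proposition 9. Let $m=r+s$, and index the parameters as $\theta_{ij}$ with $2\le i\le r$ and $2\le j\le s$. For each parameter, add an unknown equal to $\theta_{ij}v_0$ and require it to be at most $2$. Then every solution has $\theta\in[0,2]^\mu$.

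**Intended Output Weights.** There will be $r$ *readers*, whose output weights are the unit vectors $e_1,\dots,e_r$. The other $s$ neurons are *multipliers*, with output weights $-t_1,\dots,-t_s$. The $i$-th entry of $t_j$ is
$$t_{ij}=j^{\,i-1}+\varepsilon\theta_{ij},\qquad\text{where }\theta_{1j}=\theta_{i1}=0.$$
All minors of the Vandermonde matrix $(j^{i-1})$ are positive. So at $\theta=0$, any $r$ of these $m$ output vectors are linearly independent.

**Separating the Readers.** The working coordinates form sets $W_0,W_1,\dots,W_r$, which are filled below. We use one *outer* anchor gadget for each $i\in[r]$.

Let $\rho\le r-1$ be the remainder of $m-1$ modulo $r$. In gadget $i$, reader $i$ and $\rho$ other readers each get a single block, whose direction is their output weight. Divide the remaining intended neurons into groups $K$ of size $r$, and let $C_K(\theta)$ be the matrix of output weights of $K$. Choose an integer $M\ge1$ of polynomial bit length that bounds $\|C_K(0)^{-1}\|_\infty$ for all groups in all $r$ gadgets. Set $\varepsilon=1/(16rM)$, and give group $K$ the block
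$$E=I_r,\qquad\omega=8M\,C_K(0)\mathbf 1.$$

For $\theta\in[0,2]^\mu$, the difference $\Delta=C_K(\theta)-C_K(0)$ satisfies $\|\Delta\|_\infty\le1/(8M)$. Hence $A=C_K(\theta)^{-1}$ exists and $\|A\|_\infty\le2M$. For $\zeta\in[-1,1]^r$ we obtain, entrywise,
$$A(\omega+\zeta)=8M\mathbf 1-8MA\Delta\mathbf 1+A\zeta\ \ge\ (8M-2M-2M)\mathbf 1>0.\tag{6}$$

In gadget $i$, hide $W_i$ from every block except that of reader $i$. Hide all other working coordinates from the block of reader $i$.

Consider any network of width $m$ that fits these gadgets. By Lemma 10 it has no biases, and for each $i$ it has a neuron whose output weight is a positive multiple of $e_i$. This neuron uses no working coordinate outside $W_i$, and no other neuron uses $W_i$. After renumbering and rescaling, the restriction of the network to the working coordinates is
$$f(w_0,w_1,\dots,w_r)=\sum_{i=1}^re_i\operatorname{ReLU}(a_i\cdot w_i)-H(w_0).\tag{7}$$
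Here $H=(H^1,\dots,H^r)$ is a network of width $s$ without biases.

**Linear Constraints.** To *read* a rational point $x$ supported on $W_0$, add a fresh coordinate $g_i$ to each $W_i$, together with the data points
$$(x+g_1+\dots+g_r;\,0)\qquad\text{and}\qquad(-g_i;\,0)\quad\text{for }i\in[r].$$
By (7), these are fit if and only if $a_i\cdot g_i=H^i(x)\ge0$ for all $i$. We also add one coordinate $o_i$ to each $W_i$ and the data point $(o_i;e_i)$, which says $a_i\cdot o_i=1$.

For $w$ supported on $W_i$, the data point $(w;0)$ says exactly that $a_i\cdot w\le0$. Thus, for each fixed $i$, we can impose any rational affine equations and weak inequalities on the values of $H^i$ at points that have been read. This needs no further coordinates.

**Separating the Multipliers.** The function $H^1$ is itself a network of width $s$ with one output. Take an *inner* anchor gadget for it, with $s$ single blocks of direction $1$. Its working coordinates form sets $X_1,\dots,X_s$, and $X_j$ is hidden from all blocks except the $j$-th. The set $W_0$ consists of the $X_j$ and the $s$ coordinates of the inner gadget.

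We do not add the data points of the inner gadget to $D$. Instead, for each of its points $(x;y)$, we read $x$ and impose $H^1(x)=y$. By Lemma 10, we can number and rescale the neurons of $H$ so that only the $j$-th uses $X_j$, and so that its output weight $\tau_j$ in $H$ has first entry $1$. Writing $\tau_{ij}$ for the $i$-th entry of $\tau_j$, we get
$$H^i(x)=\tau_{ij}\,H^1(x)\qquad\text{for every coordinate }x\in X_j.\tag{8}$$

**Unknowns.** For each unknown $v$, put a coordinate $x_v$ into $X_1$ and read it. Impose $H^i(x_{v_0})=1$ for all $i$. By (8), this gives $\tau_1=\mathbf 1$. Hence $H^i(x_v)$ does not depend on $i$, and we take it as the value of $v$. Impose the affine constraints of the system on the values $H^1(x_v)$.

**Products.** For each product $v'=\theta_{ij}v$, put a fresh coordinate $x$ into $X_j$, read it, and impose
$$H^1(x)=H^1(x_v),\qquad H^i(x)=j^{\,i-1}H^i(x_v)+\varepsilon H^i(x_{v'}).\tag{9}$$

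*Proof of Proposition 9.* Suppose that a network over $\mathbb F$ fits $D$. All rescalings above stay within $\mathbb F$. Put $\theta_{ij}=(\tau_{ij}-j^{i-1})/\varepsilon$. By (8) and (9), these parameters and the values $H^1(x_v)$ solve the system over $\mathbb F$.

Conversely, take a solution over $\mathbb F$. Use the intended output weights, zero biases and the following input weights.

- Multiplier $j$ has weight $1$ on the $j$-th coordinate of the inner gadget.
- Multiplier $1$ has weight $v$ on $x_v$. Multiplier $j$ has weight $v$ on the coordinate of a product $v'=\theta_{ij}v$.
- Reader $i$ has weight $1$ on $o_i$, and weight $H^i(x)$ on the coordinate $g_i$ of each read point $x$.
- On the coordinates of the outer gadgets, single blocks use $A=1$ and groups use $A=C_K(\theta)^{-1}$.

All other weights are zero. Since all $t_{ij}$ are positive, we have $H\ge0$, so all weights on working coordinates are nonnegative. By Lemma 11, $H^1$ fits the inner gadget. By Lemma 11 and (6), the network fits the outer gadgets. The remaining data points are fit by construction.

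The labels include $e_1,\dots,e_r$, so the rank is $r$. The sets $X_j$ contain $O(n+\mu)$ coordinates in total. Hence $O_{r,s}(n)$ points are read, and each adds $r$ coordinates. The outer gadgets add $rm$ more. The number of data points and all bit lengths are polynomial. ∎

*Proof of hardness in Theorem 4.* Fix $s\ge2$. Given an ETR-INV instance with $n$ variables, let $r=n+1$, so that $\mu\ge n$. Represent each variable $X$ by a parameter $\theta_X$ and an unknown $v_X=\theta_Xv_0$. The range constraints and the linear equations are affine in these unknowns. The equation $XY=1$ is the product $v_0=\theta_Xv_Y$. Now apply Proposition 9 with $\mathbb F=\mathbb R$. ∎

## 9 Algebraic Universality

*Proof of Theorem 1(b).* The map $x\mapsto1+x/(1+|x|)$ is a semialgebraic bijection from $\mathbb R$ to $(0,2)$. Both it and its inverse preserve membership in every field. Applying it to each coordinate, we may assume $S\subseteq(0,2)^\mu$.

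Write $S$ as a finite union of sets
$$S_h=\{\theta: p(\theta)=0\text{ for }p\in P_h,\ \ q(\theta)>0\text{ for }q\in Q_h\}.$$
Introduce nonnegative unknowns $v_h$ and $w_{h,q}$, with $h\ge1$, and impose
$$\sum_{h\geq1}v_h=1,\qquad v_h\,p(\theta)=0\quad(p\in P_h),\qquad w_{h,q}\,q(\theta)\ge v_h\quad(q\in Q_h).$$
Expanding the monomials into chains of products gives a parametric system.

In any solution some $v_h$ is positive, and then $\theta\in S_h$. Conversely, a point $\theta\in S_h\cap\mathbb F^\mu$ extends to a solution over $\mathbb F$: take $v_h=1$ and $w_{h,q}=1/q(\theta)$, and set the unknowns belonging to the other sets to zero. Proposition 9 completes the proof. ∎

*Proof of the lower bound in Theorem 3.* There is nothing to prove if $\mu=0$. Otherwise consider the equations
$$\theta_1^n=2,\qquad\theta_{l+1}^n=\theta_l\quad(1\le l<\mu).$$
They can be written as a parametric system of size $O(\mu n)$. Their only solution in $[0,2]^\mu$ has $\theta_\mu=2^{1/n^\mu}$, which has degree $n^\mu$ by Eisenstein's criterion. Proposition 9 gives a feasible instance with $O_{r,s}(n)$ inputs and degree $n^\mu$. ∎

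## 10 Integer Weights

We first show that two parameters suffice for undecidability. The proof packs many integers into the digits of one, a technique familiar from the work of Matiyasevich and Robinson [17].

**Lemma 12.** *There are an undecidable set $\mathcal U\subseteq\mathbb N$ and a parametric system with two parameters $B,X$ and a distinguished unknown $u_2$ such that:*

- *if the system has an integer solution with $u_2=N$, then $N\in\mathcal U$;*
- *if $N\in\mathcal U$, then it has such a solution in which $B\geq2$ and $X$ is a positive multiple of $B$.*

*Proof.* Every computably enumerable set is Diophantine [16]. So there is a system of linear equations and equations $u_iu_j=u_l$ in nonnegative integers $u_1,\dots,u_n$, including $u_1=1$, for which the set $\mathcal U$ of attainable values of $u_2$ is undecidable.

Introduce unknowns $z_{ij}$ for $i\le j$, and impose $B\ge2$, $u_i\le B-1$, $z_{ij}\le B^3-1$ and
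$$X=\sum_iu_iB^{3\cdot2^i},\qquad X^2=\sum_{i\le j}z_{ij}B^{3(2^i+2^j)}.$$
Using $u_1=1$, each term is a constant multiple of an unknown times a monomial in $B$ and $X$. So these conditions can be written as a parametric system.

The numbers $2^i+2^j$ with $i\le j$ are distinct, and $2u_iu_j<B^3$. By uniqueness of expansions in base $B^3$, the last equation is equivalent, given the other conditions, to $z_{ii}=u_i^2$ and $z_{ij}=2u_iu_j$ for $i<j$. We can therefore replace each equation $u_iu_j=u_l$ by a linear one. This proves the first statement. For the second, take any integer $B>\max_iu_i$. ∎

*Proof of Theorem 5.* We use one anchor gadget with $m=5$ and $k=2$. It has three single blocks of directions $(1,0)$, $(0,1)$ and $(-1,-1)$. Its fourth block has $E=I_2$ and $\omega=(-2,2)$. The four blocks own sets $W_1,W_2,W_3,W_0$ of working coordinates, respectively, and each set is hidden from the other three blocks.

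Suppose that an integer network fits this gadget. In Lemma 10, each single block has $A_l=1$, because its direction is a primitive integer vector. On the working coordinates we thus have
$$f=\binom10\operatorname{ReLU}(a_1\cdot w_1)+\binom01\operatorname{ReLU}(a_2\cdot w_2)-\binom11\operatorname{ReLU}(a_3\cdot w_3)+h(w_0),$$
where
$$h(x)=c_4\operatorname{ReLU}(a_4\cdot x)+c_5\operatorname{ReLU}(a_5\cdot x).$$
Moreover, the matrix $C=(c_4\ c_5)$ has an integer inverse.

*Unknowns.* For each unknown $v$, add coordinates $g_i(v)\in W_i$ for $i=1,2,3$. Add the data points $(-g_i(v);0)$ and $(g_1(v)+g_2(v)+g_3(v);0)$. They say that the three weights $a_i\cdot g_i(v)$ are equal and nonnegative, and this common weight is the value of $v$. The data point $(g_1(v);(N,0))$ fixes the value to $N$. We use this for $v_0=1$ and for $u_2=N$. As in Section 8.3, data points supported on $W_1$ impose all affine constraints.

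*Reading $h$.* For an integer point $x$ supported on $W_0$, take three new unknowns $v,v',v''$ and add
$$(x+g_1(v)+g_2(v')+g_3(v'');\,0).$$
This says $h(x)=(v''-v,\,v''-v')$, and every integer vector has this form. So our affine constraints may also involve both coordinates of $h$ at any such points.

*Products.* A *fresh vector* is the difference of two new coordinates of $W_0$. Take a fresh vector $x_0$ and impose $h^1(x_0)\ge1$ and $h^1(-x_0)\le-1$. Then a neuron of $h$ is active at each of $\pm x_0$. After possibly swapping the two neurons, we have $a_4\cdot x_0>0>a_5\cdot x_0$. Define an integer matrix and two integers by
$$\Pi=C\begin{pmatrix}1&0\\0&0\end{pmatrix}C^{-1},\qquad\binom BX=\Pi\binom01.$$

For each product $v'=Bv$ or $v'=Xv$, take a fresh vector $x$ and impose
$$h(x)-h(-x)=(0,v),\qquad h(x_0+x)+h(x_0-x)=2h(x_0).$$
The first equation says $c_4(a_4\cdot x)+c_5(a_5\cdot x)=(0,v)$. Since $c_4$ and $c_5$ are independent, the second holds for each neuron separately. It is therefore equivalent to $|a_i\cdot x|\le|a_i\cdot x_0|$ for $i=4,5$. Consequently,
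$$h(x_0+x)-h(x_0)=c_4\,(a_4\cdot x)=\Pi\binom0v=\binom{Bv}{Xv}.$$
We require $v'$ to equal the appropriate coordinate of the left side. Every fitting integer network now yields an integer solution of the system in Lemma 12, so $N\in\mathcal U$.

*The converse.* Let $N\in\mathcal U$, and take a solution with $X=\beta B$, where $\beta\ge1$ and $B\geq2$. Choose
$$C=\begin{pmatrix}1&-B\\ \beta&1-X\end{pmatrix},\qquad A=C^{-1}=\begin{pmatrix}1-X&B\\-\beta&1\end{pmatrix}.$$
Then $\Pi\binom01=Bc_4=\binom BX$. Both entries of $A\xi$ are positive whenever the first entry of $\xi$ is negative and the second is positive. In particular this holds on $\omega+[-1,1]^2$.

On a fresh vector $x$, nonnegative integer weights can produce any integer pair $(a_4\cdot x,a_5\cdot x)$. Choose $(Bv,v)$ for each product, and choose $(M,-M)$ for $x_0$ with a sufficiently large integer $M$. Give the first three neurons the values of the unknowns as weights, and use $A_l=1$ for their blocks. Then all imposed constraints hold, and the anchor gadget is fit by Lemma 11.

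The resulting data set depends on $N$ only through the label $(N,0)$. It can be fit over $\mathbb Z$ with five hidden neurons if and only if $N\in\mathcal U$. ∎
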